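# A short proof that two-community partition is solved optimally for super-modular influence

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background/Purpose:** Lu, Zhu, Li, Wu and Cheng studied how to divide a social network so that as much influence as possible stays inside the communities. Their main theorem says that a greedy merging algorithm, AM2CP, finds an optimal partition into two communities whenever the influence function is super-modular. We give a simpler proof of this theorem.

**Methods:** Each round of the algorithm orders a collection of blocks. If a partition separates the last two blocks, exactly one of them is on the same side as the third block from the end. We delete that one and apply induction.

**Results:** The inductive step is a chain of three inequalities. It uses super-modularity once, the induction hypothesis once and the greedy rule once. It needs no case analysis, auxiliary function or strengthened hypothesis.

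**Conclusions:** The theorem follows at full strength, for every super-modular function that is evaluated exactly and for every way of breaking ties. This includes the linear threshold model.

**Keywords:** Community partition; Super-modular function; Pendent pair; Queyranne's algorithm

## Background

### Motivation

Let $\sigma(X)$ measure the influence that the members of a community $X$ exert on one another. Lu et al. [1] asked for a partition of a network into $K$ communities with the largest total value of $\sigma$. For $K=2$ and super-modular $\sigma$, they proved that their algorithm AM2CP returns an optimum [1, Theorem 1].

The difficulty lies in one fact about a single round: cutting off the last block is the best way to separate the last two blocks. This is known as the *pendent pair property*. It also underlies standard algorithms for minimum cuts and for symmetric submodular minimization, so a very short proof is worth having.

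### Related work

The method comes from the minimum cut algorithm of Nagamochi and Ibaraki [2], whose analysis was simplified by Frank [3] and by Stoer and Wagner [4]. Queyranne [5] extended it to minimize $g(X)+g(V\setminus X)$ for submodular $g$. Taking $g=-\sigma$ shows that the theorem considered here is in substance his. Other proofs of the pendent pair property were given by Fujishige [6], Rizzi [7] and Schrijver [8, Chapter 45].

Two more proofs appeared in 2026. Iwata and Konno [9] derive the property from an inequality for minimum capacity orderings. Xu [10], on the way to representing all minimum cuts, constructs additive weights from the ordering and proves that certain slack functions are nonnegative. Adding two of these slacks gives the property. This is the shortest earlier argument that we know.

Our proof is closest to two older ones. Its individual inequalities occur in the two-case induction of [1], which has the form of Queyranne's. The idea of deleting one of the last two elements comes from Frank's proof for graphs. Frank applies induction to both deletions and combines the results by a triangle inequality for edge-connectivity.

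### Our contribution

The contribution is the proof; the algorithm and the theorem are known.

1. We name the last two blocks by the side on which they lie, instead of by their position in the order. One deletion then suffices, and the two cases of the classical induction become a single computation.
2. We run the induction on the pendent pair property itself, with $\sigma$ unchanged. Nothing has to be constructed beforehand or translated back afterwards.

The proof of the main theorem uses no outside result.

### Paper organization

The 'Problem description' section fixes the notation. The 'Methods' section states the algorithm, proves the theorem and applies it to the linear threshold model. The 'Results and discussion' section compares the proof with earlier ones, and the 'Conclusions' section sums up.

## Problem description

We use the following notation.

1. $V$ is the node set of a directed network, and $n=|V|\ge 2$.
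2. $\sigma:2^V\to\mathbb R$ is the *influence propagation function*. In [1] it is
$$\sigma(X)=\sum_{i,j\in X,\ i\ne j}p_X(i,j),$$
where $p_X(i,j)$ is the probability that the seed $i$ activates $j$ when propagation is confined to $X$. Theorem 1 does not depend on this formula. As in the original theorem, the algorithm is given exact values of $\sigma$.
3. For disjoint $A,S\subseteq V$, the *score* of $S$ against $A$ is
$$\varsigma(A,S)=\sigma(A\cup S)-\sigma(S).$$

**Definition 1.** (*M2CP*). The Maximum 2-Community Partition problem asks for a partition of $V$ into two nonempty sets $X,Y$ that maximizes $\sigma(X)+\sigma(Y)$.

**Definition 2.** (*Greedy sequence*). Let $S_1,\dots,S_m$, with $m\ge2$, be disjoint nonempty subsets of $V$, called *blocks*. They need not cover $V$. Write $A_i=S_1\cup\dots\cup S_i$. The sequence is *greedy* if
$$\varsigma(A_{i-1},S_j)\le\varsigma(A_{i-1},S_i)\qquad\text{for all }2\le i\le j\le m. \tag{1}$$

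If $m\ge3$, deleting either of the last two blocks leaves a greedy sequence, since each nontrivial condition on the shorter sequence is already among those in (1).

## Methods

### Optimal algorithm for M2CP

In each round, AM2CP arranges the current blocks in a greedy sequence, records the partition that cuts off the last block, and merges the last two blocks.

**Algorithm 1** (AM2CP of [1], restated)

1. Start with the $n$ single-node blocks.
2. While the number $m$ of blocks is at least 2, perform the following round.
   - Let $S_1$ be any block. For $i=2,\dots,m$, let $S_i$ be any block not yet chosen that has the largest score against $A_{i-1}$.
   - Record the partition $\{A_{m-1},S_m\}$.
   - Replace $S_{m-1}$ and $S_m$ by their union.
3. Return a recorded partition of largest value.

There are $n-1$ rounds, and $\sigma$ is evaluated $O(n^3)$ times in all.

The function $\sigma$ is *super-modular* if
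$$\sigma(P)+\sigma(Q)\le\sigma(P\cup Q)+\sigma(P\cap Q)\qquad\text{for all }P,Q\subseteq V. \tag{2}$$

**Theorem 1.** *For every super-modular $\sigma$, every run of AM2CP returns an optimal solution of M2CP.*

*Proof.* We first prove the pendent pair property.

**Claim.** *Distribute the blocks of a greedy sequence $S_1,\dots,S_m$ between two sides, with $S_{m-1}$ and $S_m$ on different sides. If $X$ and $Y$ are the unions of the two sides, then*
$$\sigma(X)+\sigma(Y)\le\sigma(A_{m-1})+\sigma(S_m).$$

We use induction on $m$. For $m=2$ equality holds. Let $m\ge3$ and put $A=A_{m-2}$. Name the sides so that $S_{m-2}\subseteq X$, and call the last two blocks $S$ and $T$ in such a way that $S\subseteq X$ and $T\subseteq Y$.

Deleting $S$ leaves the greedy sequence $S_1,\dots,S_{m-2},T$. Its last two blocks are separated by the sides $X\setminus S$ and $Y$. Hence
$$
\begin{aligned}
\sigma(X)+\sigma(Y)
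&\le \sigma(A\cup S)-\sigma(A)+\sigma(X\setminus S)+\sigma(Y) &&\text{(super-modularity)}\\
&\le \sigma(A\cup S)+\sigma(T) &&\text{(induction)}\\
&\le \sigma(A\cup S_{m-1})+\sigma(S_m) &&\text{(greedy rule).}
\end{aligned}
\tag{3}
$$
The first line is (2) for $X$ and $A$, whose union is $A\cup S$ and whose intersection is $X\setminus S$. The last line is $\varsigma(A,S)\le\varsigma(A,S_{m-1})$ with $\sigma(S)+\sigma(T)=\sigma(S_{m-1})+\sigma(S_m)$ added to both sides. This proves the Claim.

Now let $\{X,Y\}$ be an optimal partition of $V$. Every initial block lies inside $X$ or inside $Y$, but the final block $V$ does not. Consider the first round that creates a block meeting both sets. In that round, $X$ and $Y$ are unions of blocks and separate the last two. By the Claim, the partition recorded in that round is optimal, and therefore so is the output. □

For completeness, we also derive the consequence drawn in [1] for the linear threshold (LT) model. This part follows their path-counting idea and is not new.

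In the LT model, the edges carry weights $w(i,j)\ge0$ with $\sum_i w(i,j)\le1$ for each $j$. Every node draws an independent uniform threshold from $[0,1]$. It becomes active once the total weight of its incoming edges from active nodes reaches that threshold. Propagation confined to $X$ is this process on the subgraph induced by $X$, with the same weights.

We use the following theorem of Kempe, Kleinberg and Tardos [11]. Let each node $j$ independently select at most one incoming edge as *live*, taking $(i,j)$ with probability $w(i,j)$. Then the set eventually activated from a given seed has the same distribution as the set reachable from that seed along live edges.

**Lemma 1.** *In the LT model, $\sigma$ is super-modular.*

*Proof.* Select live edges once for the whole network. For each $X$, the live edges with both ends in $X$ have the distribution required for the subgraph induced by $X$. There is at most one simple live path from $i$ to $j$, because every step backwards from $j$ is forced. So $\sigma(X)$ is the expected number of simple live paths of positive length whose nodes all lie in $X$.

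Thus $\sigma$ is a nonnegative combination of indicator functions $X\mapsto[R\subseteq X]$. Each of these satisfies (2): if $R$ lies in one of $P,Q$, it lies in their union, and if it lies in both, it also lies in their intersection. □

**Theorem 2.** *In the LT model, with $\sigma$ evaluated exactly, AM2CP returns an optimal solution of M2CP.*

*Proof.* Lemma 1 supplies the hypothesis of Theorem 1. □

## Results and discussion

### Comparison with earlier proofs

The passage from the Claim to the theorem is the usual contraction argument. The proofs differ in how they reach the Claim.

| Proof | Statement proved by induction | Auxiliary objects | Case split in the step | Work after the induction |
|---|---|---|---|---|
| Lu et al. [1] | An inequality for every prefix and every later block | None | Two cases | Specialize to the last block |
| Rizzi [7] | The property for monotone, consistent functions of pairs of sets | The pair function and its contractions | Three cases | Verify the two axioms |
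| Iwata and Konno [9, Lemmas 1–2, Theorem 5] | An inequality for a different ordering rule, with a minimum over singletons | A contracted function and a modular shift | Two cases | Convert the ordering and undo the shift |
| Xu [10, Lemma 3.1, equation (1)] | Nonnegativity of slacks | Weights and one slack function per position | None | Add two slacks and telescope the weights |
| This paper | The Claim | None | None | None |

The two cases in [1] correspond to $S=S_{m-1}$ and $S=S_m$. The chain (3) shows why they need not be distinguished. Its first two lines do not depend on the order of the last two blocks, and its last line says that the greedy rule picked the better of the two orders.

The additional objects in [7,9,10] serve further results of those papers, which we do not reprove. Our descriptions of the proofs in [3,5,7] are from memory, and we have not been able to compare our argument with the text of [6].

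### Assumptions used

The proof of Theorem 1 does not require $\sigma$ to be symmetric, monotone or nonnegative, and it never evaluates $\sigma(\emptyset)$. Inequality (2) is applied only to $X$ and $A$. These sets share the block $S_{m-2}$ and both miss the block $T$. The same proof therefore works when (2) is assumed only for pairs with $P\cap Q\ne\emptyset$ and $P\cup Q\ne V$, the familiar condition of crossing super-modularity.

## Conclusions

For super-modular influence functions, the optimality of AM2CP follows from one deletion and the three inequalities in (3). Taking $\sigma=-g$ gives the same short proof of Queyranne's theorem for a submodular function $g$. The hardness results and heuristics of [1] for general $K$ are separate matters and are not treated here.
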